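# Adjacency-Faithfulness and the Reversal of Gaussian Causal Models on Random Skeletons

Claude

*Autonomous unpublished manuscript*

## Abstract

The Conservative PC algorithm assumes only the Markov and Adjacency-Faithfulness conditions, and pays for this by leaving some edges unoriented. We ask how much orientation information is lost to *every* algorithm, in linear Gaussian models whose skeleton is a random graph with $n$ vertices and edge probability $p$. For every fixed $p\in(1/2,1)$ the loss can be total. With high probability the skeleton has an acyclic orientation such that one Gaussian distribution satisfies both conditions for this DAG and for the DAG with every edge reversed. Under Faithfulness, all but $O(n\log n)$ of the same edges could be oriented.

We also show that nothing of the kind happens when $p\to0$ and $np\to\infty$. With high probability, any two orientations that share such a Gaussian distribution disagree on only a fraction $O(\sqrt p+\log(np)/(np))$ of the edges. This holds for all orientations and coefficient values at once, without Orientation-Faithfulness. The limiting behavior for fixed $p\le1/2$ remains open.

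## 1 MOTIVATION: AMBIGUITY MEASURED

A causal directed acyclic graph (DAG) on a set $V$ of $n$ variables carries two kinds of information. Its *skeleton* says which variables are adjacent, and its arrowheads say which way each influence runs. Ramsey, Spirtes and Zhang (2006) observed that the Faithfulness condition contains a separate component for each, which they named Adjacency-Faithfulness and Orientation-Faithfulness. Their Conservative PC algorithm (CPC) drops the second and relies on the following two conditions.

**Markov Condition**: Given its parents, each variable is independent of its other non-descendants.

**Adjacency-Faithfulness**: No conditioning set makes two adjacent variables independent.

We say that a distribution *fits* a DAG if it satisfies both conditions for that DAG. All DAGs fitted by one distribution have the same skeleton. A procedure that is correct under the two conditions can report an arrowhead only if all these DAGs contain it. Their disagreements therefore limit every possible improvement of CPC.

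We study this limit for centered, nonsingular Gaussian distributions. An *orientation* of a graph $S$ is a DAG with skeleton $S$.

**Definition 1 (Reversibility).** *Two orientations of $S$ are* **confusable** *if some Gaussian distribution fits both. The* **reversibility** *$r(S)$ is the largest fraction of the edges on which two confusable orientations differ. We put $r(S)=0$ if there are no edges.*

Two standard facts turn confusability into algebra (see Lauritzen 1996, Raskutti and Uhler 2018). In both, $P$ is Gaussian with inverse covariance matrix $K$.

**Proposition 1.** *$P$ is Markov to $G$ if and only if $K=A^{\top}A$ for a matrix $A$ with positive diagonal whose off-diagonal entry $A_{ca}$ vanishes unless $a\to c$. If $P$ fits $G$, then $A_{ca}\ne0$ whenever $a\to c$.*

**Proposition 2.** *For $D\subseteq V\setminus\{a,b\}$, the variables $a$ and $b$ are independent given $V\setminus(D\cup\{a,b\})$ if and only if*
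$$K_{ab}-K_{aD}K_{DD}^{-1}K_{Db}=0.\tag{1}$$
*Given a causal order of $G$, the distribution is Markov to $G$ if and only if (1) holds for all non-adjacent $a,b$, with $D$ the set of vertices that follow both.*

It is known that CPC's ambiguities can be genuine. Jahn et al. (2026), for instance, give a Gaussian example with four variables. Other work weakens the assumptions further (Zhang and Spirtes 2008), measures the set of nearly unfaithful parameters (Uhler et al. 2013), or assumes that the sparsest Markov DAG is unique up to equivalence (Raskutti and Uhler 2018). We know of no earlier bounds on the worst-case ambiguity of a typical skeleton.

Let $\mathbb G(n,p)$ be the graph in which each pair is adjacent independently with probability $p$. "With high probability" means with probability tending to 1 as $n\to\infty$. We prove that, with high probability,

- $r(\mathbb G(n,p))=1$ for fixed $p\in(1/2,1)$ (Theorem 1);
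- $r(\mathbb G(n,p))=O(\sqrt p+\log(np)/(np))$ whenever $np\ge2$ (Theorem 2).

So on almost every dense skeleton, there are a causal order and coefficients for which no correct procedure can output a single arrowhead. On almost every sparse skeleton of growing degree, no choice of order or coefficients permits more than a vanishing fraction of the edges to be reversed. The usual defense of Faithfulness appeals to typical *coefficients*. The second result allows the coefficients to be tuned deliberately and asks only for a typical *skeleton*.

## 2 HOW A DAG CAN BE REVERSED

Consider first the model
$$Y_1=X_1+X_2+e_1,\qquad Y_2=X_1-X_2+e_2,$$
where $X_1,X_2,e_1,e_2$ are independent standard normal variables. Adjacency-Faithfulness holds, and every edge belongs to an unshielded collider. But cancellation makes $Y_1,Y_2$ independent, and also makes $X_1,X_2$ independent given $Y_1,Y_2$. Hence the distribution fits the DAG with all four edges reversed.

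This example depends on the symmetry of its skeleton. On an irregular skeleton we need one cancellation for each non-adjacent pair, and these cancellations share their coefficients. We first reduce them to quadratic equations.

Fix a graph $S$ and a linear order $<$ on $V$, and let $G$ be the resulting orientation. A *weighting* is a real symmetric matrix $x$ indexed by $V$ that vanishes outside the edges of $S$. For each non-adjacent pair put
$$F_{ab}(x)=\sum_{c>a,b}x_{ac}x_{bc}-\sum_{c<a,b}x_{ac}x_{bc}.$$

Call a matrix *ample* if its rows are linearly independent and remain so when any one column is deleted. A matrix with no rows is ample. Ampleness is preserved by direct sums and small perturbations. No coordinate vanishes identically on the kernel of an ample matrix, so the kernel contains a vector with no zero coordinate.

**Definition 2 (Regular solution).** *A weighting $x$ is a* **regular solution** *if $F(x)=0$ and the Jacobian $DF(x)$, which has a row for each non-adjacent pair and a column for each edge, is ample.*

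A regular solution may vanish on most edges. The next proof fills in those entries by the implicit function theorem, a device familiar from the strong Arnold property (Colin de Verdière 1990) and its analogue for orthogonal matrices (Curtis and Shader 2020).

**Lemma 1.** *If there is a regular solution, then some Gaussian distribution fits both $G$ and its reversal.*

*Proof.* Near a regular solution, the zeros of $F$ form a manifold with a tangent vector that is nonzero on every edge. Moving along the manifold in that direction gives a zero $x^*$ that is nonzero on every edge and has $DF(x^*)$ surjective.

Let $A$ have unit diagonal, entries $A_{ca}=-tx_{ac}$ for $a<c$, and zeros elsewhere. Then $K=A^\top A$ defines a distribution Markov to $G$. We have $K=I-tx+O(t^2)$ and, for $a\neq b$,
$$K_{ab}=-tx_{ab}+t^2\sum_{c>a,b}x_{ac}x_{bc}.$$
For non-adjacent $a,b$ and $D=\{c:c<a,b\}$, the left side of (1) is therefore $t^2\Phi_{ab}(t,x)$, where $\Phi$ is analytic and $\Phi(0,x)=F(x)$. The implicit function theorem gives zeros $x(t)$ of $\Phi(t,\cdot)$ that tend to $x^*$ as $t\to0$. By Proposition 2, the corresponding distributions are Markov to the reversal of $G$.

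For adjacent $a,b$ and any $D$, the left side of (1) is $-tx_{ab}(t)+O(t^2)$. This is nonzero for small $t\ne0$, so Adjacency-Faithfulness holds. □

## 3 DENSE SKELETONS

A regular solution requires at least as many edges as non-edges, so it cannot be expected when $p<1/2$. We will construct one for every fixed $p\in(1/2,1)$.

On a clique there are no equations to satisfy, and our plan is to glue cliques together. The cliques we can use are too small to do this in one step, since some outside vertices have few neighbors in them. We therefore glue twice: first cliques into blocks, and then blocks into the whole graph.

### 3.1 Gluing

Assign each vertex a *side*, left or right, and write the vertices in a *list*. The order $<$ takes the left vertices in list order and then the right vertices in reverse list order. Subsets of $V$ carry the induced graph, list and system of equations.

A weighting is *bipartite* if it vanishes on all same-side pairs. Write $N(a)$ for the set of neighbors of $a$, and $x[R,C]$ for a submatrix. A weighting $x$ on $W$ *serves* a vertex $a\notin W$ if
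$$x[\,W\setminus N(a),\ W\cap N(a)\,]$$
is ample.

**Lemma 2.** *Let $W_1,\dots,W_m$ be disjoint sets, listed one after another. Suppose that $x^i$ is a regular bipartite solution on $W_i$ and serves every vertex of the later sets. Then for suitable $t_i>0$, the direct sum $\bigoplus_i t_ix^i$ is a regular bipartite solution on the union.*

*Proof.* By induction, take such a solution $x$ on $U=W_1\cup\dots\cup W_{m-1}$. It serves every vertex of $W_m$, because direct sums of ample matrices are ample.

For every $t$, the weighting $x\oplus tx^m$ is a zero of $F$. Its Jacobian is the direct sum of $DF(x)$, $t\,DF(x^m)$, and a cross block indexed by the non-edges and edges between $U$ and $W_m$.

Suppose that $a\in W_m$ and that $b,c\in U$ are on opposite sides. Then $a$ lies between $b$ and $c$ in the order $<$. So $x_{ac}x_{bc}$ occurs in $F_{ab}$, with a sign determined by the side of $b$. Since $x$ is bipartite, the cross block at $t=0$ is, up to signs of rows,
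$$\bigoplus_{a\in W_m}x[\,U\setminus N(a),\ U\cap N(a)\,].$$
This matrix is ample, so the cross block is ample for small $t>0$. □

### 3.2 Blocks

A *cell* is a clique with $k$ left and $k$ right vertices. An outside vertex is *good* for a cell if it has at least $k/2+1$ neighbors on each side of the cell.

A bipartite weighting of a cell is given by a $k\times k$ matrix. Call it *generic* if all minors of that matrix are nonzero. A generic weighting is a regular solution, and it serves every good vertex.

**Lemma 3.** *Let $W$ be a union of $m$ disjoint cells, listed one after another. Suppose that*

*(i) each vertex of $W$ is good for all of these cells other than its own;*

*(ii) each vertex outside $W$ is good for all but at most $m/(2k+1)$ of them.*

*Then $W$ has a regular bipartite solution that serves every vertex outside $W$.*

*Proof.* We first show that the outside vertices can be treated separately, and then treat one of them.

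**Step 1: reduction to one vertex.** On bipartite weightings, $F_{ab}$ vanishes identically when $a,b$ are on opposite sides. For non-adjacent $a,b$ on the same side it equals $\pm f_{ab}$, where
$$f_{ab}(x)=\sum_c x_{ac}x_{bc}.$$
Regard $f$ as a map on bipartite weightings. At a bipartite point, the same-side rows of $DF$ vanish in the same-side columns. Hence $Df$ is surjective at every regular bipartite solution.

Let $\Lambda$ be the linear space of bipartite weightings supported within cells. The map $f$ vanishes on $\Lambda$. Let $\Lambda^\circ$ be the set of points of $\Lambda$ where $Df$ is surjective. By (i) and Lemma 2, $\Lambda^\circ$ contains a regular solution $x^\circ$.

The complexification of $\Lambda$ is irreducible, so it lies in an irreducible component $Z$ of the complex zero set of $f$. The points of $\Lambda^\circ$ are smooth, so near each of them the zero set coincides with $Z$. Near $x^\circ$, the set $Z$ is the graph of a holomorphic map that is real on real arguments. Consequently, a polynomial that vanishes on the real points of $Z$ near $x^\circ$ vanishes on all of $Z$.

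For $a\notin W$, let $R=W\setminus N(a)$, and let $C$ be $W\cap N(a)$ with at most one vertex deleted. It suffices to prove the following.

> For each such $a$ and $C$, there is a point of $\Lambda^\circ$ arbitrarily near which lie real zeros $x$ of $f$ such that $x[R,C]$ has independent rows.

Indeed, none of the finitely many polynomials $\det(x[R,C]\,x[R,C]^\top)$ then vanishes on $Z$. By irreducibility, neither does their product. The product is thus nonzero at real zeros of $f$ arbitrarily near $x^\circ$. Those close enough are regular, and they serve every outside vertex.

**Step 2: a point of $\Lambda^\circ$ adapted to $a$ and $C$.** Let $U$ be the union of the cells for which $a$ is good. Put $U'=W\setminus U$ and $R'=R\cap U'$. By (ii), $U$ has at least $2km/(2k+1)\ge|R'|$ cells. Assign a different cell $Q_b$ of $U$ to each $b\in R'$.

Let $Q_b^+$ be the half of $Q_b$ on the side of $b$, and $Q_b^-$ the other half. In $Q_b^-$ there are at least $k/2+1$ neighbors of $b$ and at least $k/2$ members of $C$. Choose a vertex $c_b$ that is both.

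Temporarily weight $Q_b$ so that all entries at $c_b$ vanish and all minors avoiding $c_b$ are nonzero. The two matrices
$$x[\,Q_b^+\setminus N(b),\ Q_b^-\cap N(b)\,],\qquad x[\,Q_b^+\cap R,\ Q_b^-\cap C\,]\tag{2}$$
each have at most $k/2-1$ rows and at least $k/2-1$ columns besides $c_b$. Their rows are therefore independent, and both kernels contain the unit vector at $c_b$.

Kernels of matrices with independent rows vary continuously. We can thus pass to a nearby generic weighting for which the two kernels contain vectors $y_b$ and $\mu_b$, respectively, with $y_b\cdot\mu_b\ne0$. Here and below, vectors are extended by zeros.

Give the other cells arbitrary generic weightings. By Lemma 2, rescaling the cells yields regular solutions $x$ on $U$ and $x'$ on $U'$. The kernels in (2) are unchanged.

At $x\oplus tx'$, the matrix $Df$ is the direct sum of $Df(x)$, $t\,Df(x')$ and a cross block $L_t$. The last acts on bipartite weightings $Y$ supported between $U'$ and $U$, and
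$$(L_0Y)_{bu}=\sum_{c\in U}Y_{bc}x_{uc}$$
for non-adjacent $b\in U'$, $u\in U$ on the same side. By (i) and genericity, $L_0$ is surjective.

Define $Y^0$ by giving each $b\in R'$ the row $y_b$ and every other vertex of $U'$ the zero row. Then $L_0Y^0=0$. Since the cells $Q_b$ are distinct, the matrix
$$M(Y)=\big((Y\mu_{b'})_b\big)_{b,b'\in R'}$$
is diagonal and invertible at $Y=Y^0$. By continuity, for some small $t>0$ the point $z=x\oplus tx'$ lies in $\Lambda^\circ$, and $\ker L_t$ contains a $Y$ with $M(Y)$ invertible.

**Step 3: perturbation.** This $Y$ is tangent to the zero set at $z$. So there are real zeros $z_\varepsilon=z+\varepsilon Y+O(\varepsilon^2)$ of $f$.

The cells of $U$ serve $a$, so $z[R\setminus R',C\cap U]$ has a right inverse. Extend its columns by zeros to $C$, append the columns $\mu_b$, and multiply $z_\varepsilon[R,C]$ on the right by the resulting matrix. With the rows $R'$ placed last, the product is
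$$\begin{pmatrix}I+O(\varepsilon)&O(\varepsilon)\\O(\varepsilon)&\varepsilon M(Y)+O(\varepsilon^2)\end{pmatrix}.$$
Its determinant is $\varepsilon^{|R'|}(\det M(Y)+O(\varepsilon))$, which is nonzero for small $\varepsilon\neq0$. Hence $z_\varepsilon[R,C]$ has independent rows, as Step 1 required. □

### 3.3 The whole graph

We now find the blocks. The cliques are built by successive matchings, as in Alon and Füredi (1992). To group them we use the theorem of Hajnal and Szemerédi (1970): a graph of maximum degree less than $h$ has a proper $h$-coloring whose class sizes differ by at most one.

**Lemma 4.** *Fix $p\in(1/2,1)$. With high probability, the vertices of $\mathbb G(n,p)$ can be given sides and partitioned into one clique and a family of blocks satisfying the hypotheses of Lemma 3.*

*Proof.* Write the graph as the union of independent random graphs $S_1,S_2$ with constant edge probabilities $p_1>0$ and $p_2>1/2$. Put $k=\lceil(\log\log n)^2\rceil$ and $M=\lceil n/2k\rceil$. Split $V$ into $k$ left and $k$ right classes, each of size $M$ or $M-1$, the first having size $M$.

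Starting from the first class, grow $M$ disjoint cliques of $S_1$ by matching one class at a time to the current cliques. Omit the last clique when the class has size $M-1$. At each step the possible matches are available independently, each with probability at least $\pi=p_1^{2k}=n^{-o(1)}$. By Hall's theorem and a union bound, a step fails with probability at most
$$2\sum_{j\ge1}\big(M^2e^{-\pi(M-1)/2}\big)^j=n^{-\omega(1)}.$$
Condition on an $S_1$ for which all steps succeed. The first $M-1$ cliques are our cells, and the last is left over.

Divide the cells into groups of between $\log^4n$ and $2\log^4n$ cells. Say that two of the $M$ cliques *conflict* if one is a cell for which some vertex of the other is not good, counting only edges of $S_2$. By Hoeffding's inequality a conflict has probability at most $8ke^{-\Omega(k)}=o(\log^{-4}n)$.

The conflicts of a fixed clique with different cells are independent. Put $h=\lceil\log n\rceil$. For large $n$, the probability that a given clique conflicts with at least $h$ cells of a given group is at most $1/h!=n^{-\omega(1)}$. With high probability this happens for no clique and group.

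Color the conflict graph of each group by the Hajnal–Szemerédi theorem, and take the color classes as blocks. A block contains no conflict, which gives (i). It has $m\ge\lfloor\log^4n/h\rfloor\ge(2k+1)h$ cells, and an outside vertex fails to be good for fewer than $h$ of them. This gives (ii). □

**Theorem 1 (Total reversal).** *Fix $p\in(1/2,1)$. With high probability, $S=\mathbb G(n,p)$ has an orientation $G$ such that some Gaussian distribution is Markov and Adjacency-Faithful both to $G$ and to the reversal of $G$. That is, $r(S)=1$.*

*Proof.* List the blocks of Lemma 4 one after another, cell by cell, and put the leftover clique last. Weight the blocks by Lemma 3. Give the leftover clique the zero weighting, which is regular because a clique has no equations. Lemma 2 yields a regular solution on $V$, and Lemma 1 applies. □

On this distribution, CPC with a perfect oracle orients no edge, and no procedure correct under the same assumptions can do better.

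The situation under Faithfulness is very different. The undirected edges of a pattern form a chordal graph (Andersson et al. 1997), and a chordal graph with clique number $\omega$ has fewer than $\omega n$ edges. With high probability $S$ has clique number $O(\log n)$. So, given a distribution faithful to the same $G$, the PC algorithm orients all but $O(n\log n)$ of the $\Theta(n^2)$ edges.

## 4 SPARSE SKELETONS

Some triples are never ambiguous. If non-adjacent $a,b$ have exactly one common neighbor, then by Proposition 1 that neighbor is a collider exactly when $K_{ab}\ne0$. But once $p\gg\sqrt{\log n/n}$, every pair has many common neighbors and this argument gives nothing. Nor is it enough that the equations outnumber the unknowns, since an overdetermined system may still have solutions.

We instead count the supports that solutions can have. The tool is the linear independence argument of Rónyai, Babai and Ganapathy (2001), combined with the usual reduction to standard monomials. Zero-pattern counts of this kind were applied to ranks of random graphs by Alon et al. (2020).

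**Lemma 5.** *Give each of finitely many unknowns a real score, and score monomials additively. Consider homogeneous polynomials, each with a unique monomial of highest score. Call a monomial* standard *if none of these highest monomials divides it. Let $X$ be a set of unknowns, and let $\mathcal T$ be the family of sets $\{y\in X:y\ne0\}$ arising at common zeros of the polynomials. Then for $0<t<1$,*
$$\sum_{T\in\mathcal T}t^{|T|}\le\sum_{\mu\ \mathrm{standard}}t^{\deg\mu}.$$

*Proof.* Fix $j$, and choose a witnessing zero for each $T\in\mathcal T$ of size $j$. The monomial $\prod_{y\in T}y$ is nonzero at the witness of $T$ and zero at the other witnesses. These monomials are thus independent as functions on the zero set.

On that set, a nonstandard monomial equals a combination of monomials of the same degree and lower score. So the standard monomials of degree $j$ span all monomials of degree $j$, and are at least as numerous as these sets $T$. Multiply by $t^j$ and sum. □

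Call a pair $(I,J)$ of disjoint vertex sets *inverted* if there are confusable orientations $G,H$ such that all edges between $I$ and $J$ point into $J$ in $G$ and into $I$ in $H$.

**Lemma 6.** *Let $p\le10^{-7}$ and $np\ge2$. Let $I,J$ be fixed disjoint sets of size $m\ge\max(10^5\sqrt p\,n,\ 8/p)$. In $\mathbb G(n,p)$, the pair $(I,J)$ is inverted with probability at most $e^{-pm^2/500}$.*

*Proof.* Put
$$w=\lceil3/p\rceil,\quad q=\frac1{10\sqrt w},\quad\theta=\frac pq,\quad t=\frac\theta{1-\theta},\quad s=\frac t{1-t}.$$
Then $w\le4/p$, $\theta\le20\sqrt p<1/100$, and $s\le\min(21\sqrt p,\,1/98)$.

**Step 1: two-stage exposure.** Let $g=\lfloor m/2w\rfloor\ge m/4w$. Choose disjoint sets of size $w$,
$$I_1,\dots,I_g,\ I'_1,\dots,I'_g\subseteq I,\qquad J_2,\dots,J_{2g}\subseteq J.$$
A *slot* is a triple $\sigma=(i,j,c)$ with $1\le i,j\le g$ and $c\in J_{i+j}$. Its *test pairs* are the $2w$ pairs $(c,a)$ with $a\in I_i\cup I'_j$. Different slots have disjoint test pairs, and there are $g^2w\ge pm^2/64$ slots.

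Generate the edges on test pairs in two stages. Each test pair becomes a *candidate* with probability $q$, and each candidate becomes an edge with probability $\theta$. For now, condition on the candidates and on the adjacency of all non-test pairs.

**Step 2: the equations.** Introduce an unknown $A_{ca}$ for each candidate $(c,a)$. Introduce *auxiliary* unknowns $A_{ca}$ and $A'_{ca}$ whenever $a\in I$ and either $c=a$ or $c$ is joined to $a$ by a non-test edge. Let $\nu$ be the number of auxiliary unknowns. Set all other entries in the columns $I$ of $A$ and $A'$ to zero, and consider
$$\sum_cA_{ca}A_{cb}-\sum_cA'_{ca}A'_{cb}=0\qquad(a\in I_i,\ b\in I'_j).\tag{3}$$

If $(I,J)$ turns out to be inverted, Proposition 1 applied to $G$ and $H$ gives a solution of (3). Indeed, $A'$ vanishes on test pairs because $H$ has no edge from $I$ into $J$. In this solution, the nonzero candidate unknowns are exactly those whose pairs became edges.

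**Step 3: highest monomials.** For a slot $\sigma=(i,j,c)$, let $U_\sigma\subseteq I_i$ and $U'_\sigma\subseteq I'_j$ be the vertices that form candidates with $c$. Call $\sigma$ *small* if $|U_\sigma||U'_\sigma|\le w/2$, and *large* otherwise.

Fix an ordering of all slots in advance. Let $B_\sigma$ be the union of $U_\tau\times U'_\tau$ over the earlier small slots $\tau$ with the same $(i,j)$. Then $|B_\sigma|\le w^2/2$.

Rank the slots of each $(i,j)$ from $1$ to $w$, taking the small ones first and in the fixed ordering. Give each candidate unknown of $\sigma=(i,j,c)$ the score
$$-(i-j)^2-\frac{\operatorname{rank}(\sigma)}{4w},$$
and give each auxiliary unknown the score $-3g^2$.

Take $a\in I_i$, $b\in I'_j$ and $c\in J_{i+j+\delta}$. If $A_{ca}$ and $A_{cb}$ are candidate unknowns, their slots are $(i,j+\delta,c)$ and $(i+\delta,j,c)$. Their product then has score $-2(i-j)^2-2\delta^2$, less a correction of at most $1/2$.

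Products of candidates with $\delta=0$ therefore outscore all other terms of (3), and among them the lowest rank wins. Thus, if $\sigma=(i,j,c)$ is small and $(a,b)\in(U_\sigma\times U'_\sigma)\setminus B_\sigma$, the unique highest monomial of equation $(a,b)$ is $A_{ca}A_{cb}$. Keep only these equations.

**Step 4: counting.** If there are $\kappa$ candidates, a given subset $T$ of them is the set that becomes edges with probability $(1-\theta)^\kappa t^{|T|}$. Apply Lemma 5, and group the standard monomials by the unknowns they contain. Each unknown present contributes $t+t^2+\dots=s$. The conditional probability that $(I,J)$ is inverted is therefore at most
$$(1+s)^\nu\prod_\sigma Z_\sigma,\qquad Z_\sigma=(1-\theta)^{|U_\sigma|+|U'_\sigma|}\sum_{T,T'}s^{|T|+|T'|}.\tag{4}$$
The sum ranges over $T\subseteq U_\sigma$ and $T'\subseteq U'_\sigma$, subject to $T\times T'\subseteq B_\sigma$ when $\sigma$ is small.

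**Step 5: averaging.** Expose the candidates slot by slot in the fixed ordering, so that $B_\sigma$ is known before $\sigma$ is exposed. In the conditional expectation of $Z_\sigma$, each of the $2w$ test pairs contributes one of three factors:

| State of the pair | Factor |
|---|---|
| not a candidate | $1-q$ |
| a candidate not selected by $T\cup T'$ | $q(1-\theta)=q-p$ |
| a candidate selected by $T\cup T'$ | $q(1-\theta)s=p(1+s)$ |

The factors sum to $1+ps$. Normalizing them gives a product probability $\Pr^*$, and the conditional expectation equals
$$(1+ps)^{2w}\,{\Pr}^*(\sigma\text{ is large, or }T\times T'\subseteq B_\sigma).$$

Under $\Pr^*$, a pair is a candidate with probability at most $2q$ and is selected with probability at least $p$. We obtain three bounds.

- By Markov's inequality, $\sigma$ is large with probability at most $(2qw)^2/(w/2)=0.08$.
- One of $T,T'$ is empty with probability at most $2e^{-pw}<0.1$.
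- Given that both are nonempty, a uniformly chosen element of $T\times T'$ is uniform on $I_i\times I'_j$ by symmetry. So $T\times T'\subseteq B_\sigma$ has conditional probability at most $1/2$.

Since $(1+ps)^{2w}\le e^{8s}<1.1$, the conditional expectation of $Z_\sigma$ is below $3/4$. Hence
$$\mathbb E\prod_\sigma Z_\sigma\le(3/4)^{pm^2/64}\le e^{-pm^2/250}.$$

Finally, $\nu$ is independent of the candidates. It is at most $2m$ plus four times the number of non-test edges meeting $I$. Therefore
$$\mathbb E(1+s)^\nu\le e^{2sm}(1+5sp)^{mn}\le e^{6spmn}\le e^{126p^{3/2}mn}\le e^{pm^2/500}.$$
Taking expectations in (4) completes the proof. □

It remains to pass from inverted sets to reversed edges. We use a coarse version of the comparison between inversions and displacements of Diaconis and Graham (1977).

**Theorem 2 (Near-uniqueness).** *Let $p=p(n)$ satisfy $d=np\ge2$. With high probability, $S=\mathbb G(n,p)$ satisfies*
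$$r(S)\le10^7\Big(\sqrt p+\frac{\log d}{d}\Big).$$

*Proof.* Put $\varepsilon=10^5(\sqrt p+\log d/d)$ and $m=\lceil\varepsilon n\rceil$. We may assume $\varepsilon<1/4$, since otherwise the bound exceeds 1. Then Lemma 6 applies, and
$$pm\ge10^5\log d,\qquad en/m\le d,\qquad\sqrt n\le m\le2\varepsilon n.$$
There are at most $(en/m)^{2m}\le e^{pm^2/1000}$ pairs of $m$-sets. With probability at least $1-e^{-pm^2/1000}\ge1-e^{-m}$, none is inverted. Assume this event.

Let $G,H$ be confusable, and let $\alpha(v),\beta(v)\in\{1,\dots,n\}$ be the positions of $v$ in causal orders of $G$ and $H$. For every $u$, the sets
$$\{v:\alpha(v)\le u<\beta(v)\},\qquad\{v:\beta(v)\le u<\alpha(v)\}$$
have equal size and form an inverted pair. So each has fewer than $m$ elements. Put $\bar\alpha=\lceil\alpha/m\rceil$ and $\bar\beta=\lceil\beta/m\rceil$. Summing over the multiples $u$ of $m$ gives
$$\sum_v|\bar\alpha(v)-\bar\beta(v)|\le2n.$$

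Attach to $v$ the integer interval with endpoints $\bar\alpha(v)$ and $\bar\beta(v)$. The sizes of these intervals sum to at most $3n$, and each integer is an endpoint for at most $2m$ vertices. When two intervals meet, one contains an endpoint of the other. Hence at most $6mn$ pairs of intervals meet. Every edge on which $G$ and $H$ differ joins such a pair.

This set of pairs is determined by $(\bar\alpha,\bar\beta)$, which has at most $d^{2n}$ possible values. The number $X$ of edges in a fixed set of at most $6mn$ pairs satisfies $\mathbb E2^X\le e^{6pmn}$. So $\Pr(X\ge12pmn)\le e^{-2pmn}\le d^{-4n}$.

By a union bound, with high probability all confusable $G,H$ differ on at most $12pmn\le24\varepsilon pn^2$ edges. With high probability $S$ has at least $pn^2/3$ edges, and then $r(S)\le72\varepsilon$. □

So when $p\to0$ and $np\to\infty$, *any* DAG fitted by the true Gaussian distribution has all but a vanishing fraction of its arrowheads right, provided the true DAG is also fitted. This covers every oracle output of the sparsest permutation algorithm, since under Adjacency-Faithfulness those outputs are Markov and have the true skeleton (Raskutti and Uhler 2018).

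The theorem compares two DAGs at a time. It does not bound the total number of edges on which some pair of fitted DAGs disagree, and it makes no claim about the output of CPC.

Neither randomness nor Gaussianity can simply be omitted. Disjoint copies of the four-variable example give sparse skeletons with $r(S)=1$. For a discrete example on any skeleton, give each edge an independent pair of correlated bits, one for each endpoint, and let each variable be the tuple of its bits. This distribution fits every orientation.

## 5 FINITE-SAMPLE RESULTS

Exact cancellations might seem irrelevant to an investigator who believes in Faithfulness. However, $r(S)$ also determines that investigator's worst-case error in large samples, up to a factor of two. The lower bound uses the approximation argument of Robins et al. (2003).

Let $S$ have at least one edge, and let $0<\lambda<1$. Consider the pairs $(G,P)$ such that

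(a) $G$ is an orientation of $S$, and $P$ is Gaussian and Markov to $G$;

(b) the eigenvalues of the covariance matrix lie in $[\lambda,1/\lambda]$;

(c) every partial correlation between adjacent variables has absolute value at least $\lambda$;

(d) $P$ is faithful to $G$.

An estimator knows $S$ and $\lambda$, sees $\ell$ independent observations, and directs every edge. Let $R_\ell(S,\lambda)$ be the minimax expected fraction of misdirected edges over these pairs.

**Theorem 3 (Minimax error).** *For every $\lambda$, $\limsup_{\ell\to\infty}R_\ell(S,\lambda)\le r(S)$, even if (d) is dropped. For all sufficiently small $\lambda$, depending on $S$, we have $R_\ell(S,\lambda)\ge r(S)/2$ for every $\ell$.*

*Proof.* For each $G$, conditions (a)–(c) define a compact set of covariance matrices. Orientations that are not confusable have disjoint sets, so all such pairs of sets are separated by some distance $\delta>0$. Output an orientation whose set is nearest to the sample covariance. Whenever the sample covariance is less than $\delta/2$ from the truth, the output is confusable with the true DAG. By (b) and Chebyshev's inequality, the probability of this tends to 1 uniformly.

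For the lower bound, let $P$ fit two orientations $G,H$ that attain $r(S)$. Take $\lambda$ so small that $P$ satisfies (b) and (c) strictly. On samples from $P$, the expected errors of any estimator relative to $G$ and to $H$ sum to at least $r(S)$.

Faithful distributions are dense in each Gaussian DAG model (Spirtes et al. 2000). So for fixed $\ell$, the law of the sample can be approximated in total variation by distributions satisfying (a)–(d) for $G$, and likewise for $H$. The worst-case error is thus at least $r(S)/2$. □

On the skeletons of Theorem 1, and for such $\lambda$, no estimator has a better worst case than tossing a coin for each edge. This is so at every sample size, even though the skeleton is known and Faithfulness is true.

## 6 CONCLUSION

In Gaussian models on random skeletons, the worst-case cost of giving up Orientation-Faithfulness depends on density. For fixed $p\in(1/2,1)$, a suitably chosen DAG can be confused with its complete reversal, so no refinement of CPC can guarantee any arrowhead on such skeletons. For $p\to0$ with growing degree, any two DAGs fitted by one distribution agree on almost every edge.

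The results have limits. The causal order in Theorem 1 is chosen after the skeleton is seen, and we give no lower bound on the size of the coefficients. Theorem 2 has a large constant and supplies no efficient algorithm. Both are asymptotic.

We have also not located the transition. For fixed $p\le1/2$, we know only that the reversibility is $O(\sqrt p)$ with high probability. The value $1/2$ is the exact threshold for the existence of a regular solution, but solutions of other kinds could exist below it. We conjecture that $r(\mathbb G(n,p))$ tends to 0 in probability for every fixed $p<1/2$.
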